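# A simpler polynomial algorithm for the unbalanced Hitchcock transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brenner proved that the Hitchcock transportation problem with $n$ sources and $k\le n$ sinks can be solved in strongly polynomial time $O(nk^2(\log n+k\log k))$. His algorithm calls Orlin's minimum cost flow algorithm once per source. We give a short, self-contained proof that needs only the Hungarian search and binary heaps. It yields the slightly better bound $O(nk^2(\log n+k))$.

*Keywords:* Hitchcock transportation problem; Strongly polynomial algorithm; Hungarian method

## 1. Introduction

In the Hitchcock transportation problem, the supplies of $n$ sources have to be shipped at minimum cost to $k$ sinks with given demands. By symmetry we take $k\le n$. Brenner [1] showed that time $O(nk^2(\log n+k\log k))$ suffices. We give an elementary proof of this theorem, by a deterministic, strongly polynomial algorithm with running time $O(nk^2(\log n+k))$.

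Like Brenner, we add the sources in order of nonincreasing supply. However, we do not solve the intermediate instances. A new source ships everything to one sink, even if that sink is full. We then reduce the total overload of the sinks only until it is at most the next supply. A round of $O(k)$ path augmentations removes at least a fifth of the overload, and a geometric series shows that there are $O(n)$ rounds altogether.

Thus no minimum cost flow subroutine is needed. The auxiliary networks of [1], the removal of their capacities and the case analysis of negative cycles disappear with it. So does the procedure that cancels cycles in the support, because our augmentations never create one. Apart from sorting and binary heaps, everything we use is proved below.

Section 2 fixes the notation, and Section 3 reviews earlier work and the ideas we take from it. The algorithm and its analysis are in Section 4.

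## 2. Flows and transportation problems

An instance consists of a set $X$ of $n$ sources, a set $Y$ of $k\le n$ sinks, costs $c:X\times Y\to\mathbb R_{\ge0}$, and balances $b:X\cup Y\to\mathbb R$. The balances are positive on $X$, negative on $Y$, and sum to zero. We write $b(S):=\sum_{v\in S}b(v)$. Arithmetic operations and comparisons take unit time.

Let $f:X\times Y\to\mathbb R_{\ge0}$. A source $x$ *ships* the amount $\sum_y f(x,y)$. The *excess* of a sink $y$ and the *overload* of $f$ are
$$\operatorname{ex}(y):=b(y)+\sum_{x\in X} f(x,y),\qquad L(f):=\sum_{y\in Y}\max\{\operatorname{ex}(y),0\}.$$
We call $f$ a *flow* if every source $x$ ships its supply $b(x)$ and all excesses are zero. The task is to find a flow minimizing $c(f):=\sum_e c(e)f(e)$.

The *support* of $f$ is the undirected graph on $X\cup Y$ formed by the edges $e$ with $f(e)>0$. Given *prices* $p:Y\to\mathbb R$, an edge $(x,y)$ is *tight* if $y$ minimizes $c(x,y)+p(y)$ over all sinks. The pair $(f,p)$ is *good* if the support is a forest of tight edges. We need two standard facts about good pairs.

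**(A)** *If $f$ is a flow, then it has minimum cost.* Indeed, every flow $g$ satisfies
$$c(g)-\sum_y b(y)p(y)=\sum_{x,y}g(x,y)\bigl(c(x,y)+p(y)\bigr)\ge\sum_x b(x)\min_y\bigl(c(x,y)+p(y)\bigr),$$
with equality for $g=f$.

Call a source *idle*, *unsplit* or *split* if its degree in the support is $0$, $1$ or at least $2$, respectively.

**(B)** *There are fewer than $k$ split sources, and together they have fewer than $2k$ support edges.* Indeed, $s$ split sources with $m$ edges form a forest with the sinks, so $2s\le m\le s+k-1$.

Finally, let $P$ be an undirected path from a sink $y$ to another sink $z$. To *push* $\alpha$ along $P$ means to subtract $\alpha$ from $f$ on the edges that $P$ traverses from a sink to a source, and to add $\alpha$ on its other edges. This moves $\alpha$ units of excess from $y$ to $z$. All other excesses, and the amounts shipped by the sources, stay the same.

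## 3. Previous approaches

Orlin [6] solves uncapacitated minimum cost flow problems on $N$ vertices by $O(N\log N)$ shortest path computations. For the transportation problem, Kleinschmidt and Schannath [4] obtain time $O(n^2k\log n)$. Tokuyama and Nakano [9] obtain $O(nk^2\log^2n)$ for $n>k\log k$, which is better than our bound when $k$ grows faster than $\log^2 n$. For fixed $k$, linear time follows from the work of Dyer [2] and Zemel [11]. For integral data, a recent preprint [12] gives near-linear expected time for minimum cost flows, but its bound depends on the size of the numbers.

The closest work is Brenner's [1], and we know of no other proof of his bound. From it we keep the order of the sources, the observation that this order keeps unsplit sources from being exhausted, and the use of one heap for each ordered pair of sinks. The count (B) also appears there, following Vygen [10].

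Our other tools have classical origins as well. Lemma 1 is the search of Kuhn's Hungarian method [5]. Pushing a fixed amount through flow values that are multiples of it is the scaling idea of Edmonds and Karp [3]. Orlin, Plotkin and Tardos [7] combined scaling with tree solutions. From Orlin [6] come the ideas that large flow values need not be such multiples, and that an unbalanced component forces flow across its boundary. The count at the end of the proof of Theorem 3 is of the kind by which Radzik and Goldberg [8] removed a logarithmic factor from the analysis of minimum mean cycle cancelling.

## 4. Our approach

We first find a single path, then combine $O(k)$ pushes into a round, and finally count the rounds.

### 4.1. Paths that keep the support a forest

For distinct sinks $v,w$ let
$$\ell(v,w):=\min\{c(x,w)-c(x,v)\mid f(x,v)>0\},$$
where $\min\emptyset=\infty$.

**Lemma 1.** *Let $(f,p)$ be good, and let $y,z$ be sinks with $\operatorname{ex}(y)>0>\operatorname{ex}(z)$. We can change $p$ and find a $y$-$z$-path $P$ such that $P$ and the support together form a forest of tight edges, and a push along $P$ decreases $f$ only on support edges. Given the split sources, the values $\ell(v,w)$ and sources attaining the finite ones, this takes time $O(k^2)$.*

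**Proof.** We grow a tree $T$, starting with the component of $y$ in the support. It contains a source because $\operatorname{ex}(y)>0$. While $z\notin T$, choose sinks $v\in T$ and $w\notin T$ minimizing
$$\gamma:=\ell(v,w)+p(w)-p(v),$$
and let $x$ attain $\ell(v,w)$. Raise the prices of all sinks in $T$ by $\gamma$. Then add the edge $(x,w)$ and the support component of $w$ to $T$.

Since support edges are tight, $\gamma\ge0$ is exactly the raise at which a first edge from a source in $T$ to a sink outside $T$ becomes tight, and $(x,w)$ is such an edge. Hence the edges of $T$ stay tight. Support edges outside $T$ stay tight because their sinks keep their prices and no price falls. Each added edge joins $T$ to another component, so no cycle arises. In the end, let $P$ be the $y$-$z$-path in $T$. If $P$ uses an added edge, it does so from the source to the sink, as required.

We store only the part of $T$ on the sinks, the split sources and the chosen sources $x$. It has size $O(k)$ by (B). For each sink $w\notin T$ we keep a sink $v\in T$ minimizing $\ell(v,w)-p(v)$. A raise does not affect this choice. So each of the at most $k-1$ steps, and each sink that joins $T$, costs time $O(k)$. □

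### 4.2. Reducing the overload

The following procedure is one *round*. Let $L$ be the overload at its start, and put $\Delta:=L/(10k)$.

> **ROUND**
>
> **(R1)** Round every value $f(e)<5k\Delta$ down to a multiple of $\Delta$.
>
> **(R2)** Repeat $4k$ times: choose sinks $y,z$ with $\operatorname{ex}(y)\ge\Delta$ and $\operatorname{ex}(z)\le-\Delta$, apply Lemma 1, and push $\Delta$ along $P$.
>
> **(R3)** For each source, add the amount that it lost in (R1) to one of its support edges.
>
> **(R4)** While the support contains a path between sinks $y,z$ with $\operatorname{ex}(y)>0>\operatorname{ex}(z)$, push along it from $y$ to $z$ the largest amount that keeps $f\ge0$ and $\operatorname{ex}(y)\ge0\ge\operatorname{ex}(z)$.

**Lemma 2.** *Let $(f,p)$ be good, with overload $L>0$. Suppose that each non-idle source $x$ ships $b(x)$ and has $b(x)\ge L/2$. Then* ROUND *can be carried out with at most $7k$ pushes. The pair stays good, and the edges of the initially unsplit sources stay in the support until the end of* (R3). *Afterwards every source ships the same amount as before, and the new overload $L'$ satisfies:*

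(i) $L'\le\frac45L$;

(ii) *no value $f(e)$ has grown by more than $3(L-L')$;*

(iii) *$L'=b(S)$ for a union $S$ of support components that contains no idle source.*

**Proof.** The edge of an unsplit source carries at least $L/2=5k\Delta$. So (R1) affects only split sources, and by (B) it removes at most $2k\Delta$ in total. The overload is then between $8k\Delta$ and $10k\Delta$.

Each push in (R2) lowers the overload by $\Delta$, so the overload stays at least $4k\Delta$. As the excesses sum to at most zero, suitable sinks $y$ and $z$ always exist. During (R2), an edge that began the round with less than $5k\Delta$ carries a multiple of $\Delta$, and every other edge keeps at least $k\Delta$. Thus every support edge carries at least $\Delta$, and the edges of the initially unsplit sources stay in the support. By Lemma 1, the pushes keep $f$ nonnegative and the pair good.

Each initially non-idle source still ships at least $3k\Delta$, so it has a support edge for (R3). This step preserves the support and raises the overload by at most $2k\Delta$. Altogether, (R1)–(R3) lower the overload by at least $2k\Delta=L/5$ and raise each $f(e)$ by at most $6k\Delta$. A push of $\alpha$ in (R4) lowers the overload by $\alpha$ and raises each $f(e)$ by at most $\alpha$. This gives (i) and (ii).

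Step (R4) adds no support edge and changes no zero excess. Each of its pushes deletes an edge of a split source or makes an excess zero, so by (B) it performs at most $3k$ pushes. When it ends, let $S$ be the union of the components that contain a sink of positive excess. No sink in $S$ has negative excess, and the sinks in $S$ receive exactly the supplies of the sources in $S$. Hence $L'=\sum_{y\in S\cap Y}\operatorname{ex}(y)=b(S)$. □

### 4.3. The algorithm

> **OVERLOAD ALGORITHM**
>
> *Input:* An instance $(X,Y,b,c)$ with $k\le n$.
>
> *Output:* A minimum cost flow $f$.
>
> ① Set $f:=0$ and $p:=0$.
>
> ② Number the sources $x_1,\dots,x_n$ so that their supplies satisfy $b_1\ge\dots\ge b_n$. Set $b_{n+1}:=0$.
>
> ③ For $i=1,\dots,n$, perform *phase* $i$:
>
> - Choose a tight edge $(x_i,y)$ and set $f(x_i,y):=b_i$.
> - While $L(f)>b_{i+1}$, call ROUND.

**Theorem 3.** *The* OVERLOAD ALGORITHM *returns a minimum cost flow after at most $65n$ rounds.*

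**Proof.** Phase $i$ starts with overload at most $b_i$. Adding $x_i$ keeps the pair good and leaves overload at most $2b_i$. All non-idle sources have supply at least $b_i$, so by induction Lemma 2 applies to every round. By (i) and (iii), the overloads after the rounds of one phase are distinct numbers of the form $b(S)$. Hence each phase ends. After phase $n$, the excesses sum to zero and none is positive. So the output $f^*$ is a flow, and it has minimum cost by (A).

Call a round *late* if it is not among the first five of its phase. We claim that the overload $L$ at the start of a late round satisfies
$$L\le\sum_{e:\;f^*(e)\le6L}f^*(e).\tag{1}$$
Let the round belong to phase $i$, and put $R:=b_{i+1}+\dots+b_n$. If $R\ge L$, then (1) follows from the edges leaving $x_{i+1},\dots,x_n$: in $f^*$ they carry $R$ in total, and each carries at most $b_{i+1}<L$.

If $R<L$, take the set $S$ that (iii) provides for the preceding round. In $f^*$, the edges from sources in $S$ to sinks outside $S$ carry at least $b(S)=L$ in total. At present they carry nothing, and only rounds can change them, as their sources have already been added. Adding the remaining sources raises the overload by at most $R$, so this round and all later ones lower it by at most $L+R$ in total. By (ii), each of these edges has $f^*(e)\le3(L+R)\le6L$. This proves (1).

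Let $L_1,\dots,L_q$ be the overloads at the start of the late rounds, in order. Then $L_{t+1}\le\frac45L_t$. Within a phase this is (i). If the two rounds lie in phases $i<j$, it follows from $L_t>b_{i+1}\ge b_j$ and $L_{t+1}\le(\frac45)^5\cdot2b_j\le\frac45b_j$.

Divide (1) by $L$ and sum over the late rounds. Since the support of $f^*$ is a forest, we get
$$q\le\sum_{e:\;f^*(e)>0}\ \ \sum_{t:\;f^*(e)\le6L_t}\frac{f^*(e)}{L_t}\le(n+k)\cdot6\sum_{j\ge0}\Bigl(\frac45\Bigr)^j=30(n+k)\le60n.$$
At most $5n$ rounds are not late. □

**Theorem 4.** *The* OVERLOAD ALGORITHM *has a strongly polynomial implementation with running time $O(nk^2(\log n+k))$. In particular, the Hitchcock transportation problem with $n$ sources and $k\le n$ sinks can be solved in time $O(nk^2(\log n+k\log k))$.*

**Proof.** We store $f$ as an array and maintain the excesses and the list of split sources. For distinct sinks $v,w$, a binary heap holds the unsplit sources $x$ attached to $v$, with keys $c(x,w)-c(x,v)$. The heaps are updated only when a source is added and when a round ends. All work outside the rounds takes time $O(nk\log n)$.

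Consider a moment during (R2). Let $Z$ be the set of sources that are split now or were split at the start of the round. By (B), $Z$ has $O(k)$ elements and $O(k)$ support edges. By Lemma 2, every edge represented in the heaps is still in the support, so all other support edges belong to sources in $Z$. Hence the heap minima and a scan of $Z$ give all values $\ell(v,w)$, with sources attaining them, in time $O(k^2)$. By Lemma 1, a push in (R2) therefore takes time $O(k^2)$.

The same bound holds for a push in (R4), which involves only sinks and split sources. It also holds for all of (R1) and (R3), if we round by repeated subtraction. Thus (R1)–(R4) take time $O(k^3)$.

A source that is unsplit both at the start of the round and after (R2) ends the round with its original edge. So fewer than $2k$ sources need their heap entries changed, at a cost of $O(k\log n)$ each. A round thus takes time $O(k^3+k^2\log n)$, and Theorem 3 gives the stated bound.

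Finally, for rational input all numbers have polynomial size. The values of $f$ lie in $[0,b(X)]$, and a round multiplies their common denominator with $b$ by at most $10k$. The prices are nonnegative integer combinations of costs, in the sense that they are at least zero and have integer coefficients. After a raise in Lemma 1, each raised sink has a tight edge, so its price is at most $p(z)+\max_e c(e)$, where $p(z)$ has not changed. Hence each of the $O(nk^2)$ raises increases the largest price by at most $\max_e c(e)$. □

By (B), the flow returned splits at most $k-1$ sources, so the almost unsplit form considered in [1,10] is obtained without postprocessing.

## References

[1] U. Brenner, A faster polynomial algorithm for the unbalanced Hitchcock transportation problem, Operations Research Letters 36 (2008) 408–413.

[2] M.E. Dyer, An $O(n)$ algorithm for the multiple-choice knapsack linear program, Mathematical Programming 29 (1984) 57–63.

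[3] J. Edmonds, R.M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, Journal of the ACM 19 (1972) 248–264.

[4] P. Kleinschmidt, H. Schannath, A strongly polynomial algorithm for the transportation problem, Mathematical Programming 68 (1995) 1–13.

[5] H.W. Kuhn, The Hungarian method for the assignment problem, Naval Research Logistics Quarterly 2 (1955) 83–97.

[6] J.B. Orlin, A faster strongly polynomial minimum cost flow algorithm, Operations Research 41 (1993) 338–350.

[7] J.B. Orlin, S.A. Plotkin, É. Tardos, Polynomial dual network simplex algorithms, Mathematical Programming 60 (1993) 255–276.

[8] T. Radzik, A.V. Goldberg, Tight bounds on the number of minimum-mean cycle cancellations and related results, Algorithmica 11 (1994) 226–242.

[9] T. Tokuyama, J. Nakano, Efficient algorithms for the Hitchcock transportation problem, SIAM Journal on Computing 24 (1995) 563–578.

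[10] J. Vygen, Geometric quadrisection in linear time, with application to VLSI placement, Discrete Optimization 2 (2005) 362–390.

[11] E. Zemel, An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, Information Processing Letters 18 (1984) 123–128.

[12] Maximum flow and minimum-cost flow in near-linear time, preprint, arXiv:2612.21496, 2026.
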